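\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypo}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hw}{\widehat{w}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\re}{Re}

\title[Global branches and stability of color hallucinations]{Global branches and stability of some color hallucination patterns in a model of primary visual cortex}
\author{Claude}
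\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the neural field model of color in area V1 due to Faugeras, Song and Veltz, with a balanced Mexican hat kernel in space and a broad kernel of nonpositive mean in hue. These authors obtained local branches of periodic stationary solutions, exhibited four types of planforms, and conjectured that such patterns survive far from the bifurcation. We first complete their list: their two representations carry five and sixteen axial planforms. We then prove a global version of their theorem for the axial planforms built on one or two spatial directions, an odd hue harmonic and the leading saturation mode. Under an explicit condition on the wave vectors, the branches reach every gain beyond the bifurcation and keep their symmetry and their sign pattern. The threshold of the sigmoid is arbitrary, except for pinwheel lattices, where it is zero. The condition holds for the five planforms of the basic square lattice when inhibition is at most twice as wide as excitation and the wave number is at least the critical one. For zero threshold we also study linear stability. The stripes and spots on these branches are unstable at every gain. Near the first bifurcation, if it involves a single wave number, the stable states are exactly hue waves and pinwheel lattices, two patterns absent from the earlier list. Under the above bounds on the widths and the wave number, the hue wave born at the first bifurcation is stable at every larger gain.
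\end{abstract}

\maketitle

\section{Introduction}

A neural field describes the activity of a cortical area by an integro-differential equation. Since the work of Ermentrout and Cowan \cite{EC}, the periodic stationary solutions that appear when the gain of the neurons increases have been read as geometric visual hallucinations. Edge orientation was brought into this picture in \cite{BCGTW}. Color was brought in by Faugeras, Song and Veltz \cite{FSV}, who built on their model of color perception \cite{SFV}.

The main theorem of \cite{FSV} (Proposition 17 in the arXiv version) is local. By the Equivariant Branching Lemma (EBL), it attaches a pitchfork to each axial subgroup of the symmetry group, and it is proved for a sigmoid with zero threshold. Four types of axial planforms are exhibited: stripes, spots and two superlattices. The authors point out that the range of validity of the theorem shrinks as the cortex grows. From numerical continuation in a reduced color space, they conjecture that the EBL predicts patterns which persist in large parameter domains, though not their stability. They also suggest that the results of Rabinowitz \cite{Rab} might extend to the model and explain why the patterns change so little along the branches.

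Degree theory and the Rabinowitz alternative were applied to neural fields in \cite{VF}. The alternative by itself allows a branch to return to the trivial solution, and the usual nodal arguments that exclude this do not apply directly to a kernel that changes sign. Periodic solutions of large amplitude and their spectra are studied in \cite{KKO}, on the line and for a Heaviside activation. Amplitude equations for fields on the product of a line and a circle are derived in \cite{BC}. The local theory closest to ours is that of the Hopf bifurcation on a square lattice \cite{SK,DGSS,Dawes}, where time plays the role of hue.

Here we make the theorem of \cite{FSV} global for five families of planforms, which include its stripes and spots. We work under Hypothesis~\ref{hyp} on the kernel, with an odd hue harmonic, the leading saturation mode, and wave vectors satisfying the explicit condition \eqref{eq:C}. The branches then exist for all gains beyond the bifurcation and their sign pattern never changes (Theorem~\ref{thm:global}). For four of the five families the threshold is arbitrary. For zero threshold we also obtain stability results that need no smallness of the amplitude. The stripes and spots are unstable along these entire branches (Theorem~\ref{thm:unstable}). The primary hue wave is stable along its entire branch, provided that inhibition is at most twice as wide as excitation and its wave number is at least the critical one (Theorem~\ref{thm:stable}). Superlattices are treated only near the bifurcation.

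The plan is the following. Section~\ref{sec:model} recalls the model and Section~\ref{sec:spectrum} collects estimates on the spectrum of the connectivity operator. Section~\ref{sec:symmetries} lists all the axial planforms. Section~\ref{sec:global} continues the branches globally and Section~\ref{sec:stability} deals with stability. Section~\ref{sec:conclusion} concludes with what remains open.

\section{The model}\label{sec:model}

We consider activities that are periodic with respect to the lattice $\cL=l\Z^2$, whose dual is $\cL^*=(2\pi/l)\Z^2$. A population of neurons is labeled by its position $r$, its squared saturation $\varrho$ and its hue $\varphi$, that is, by a point of
\[
\Omega=(\R^2/\cL)\times[0,1]\times(\R/2\pi\Z).
\]
We give $\Omega$ the uniform probability measure. The membrane potential obeys
\begin{equation}\label{eq:V}
\frac{dV}{dt}=-V+W\,\mathrm{Sig}(\gamma V-\varepsilon),\qquad \mathrm{Sig}(x)=\frac1{1+e^{-x}},
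\end{equation}
where $\gamma>0$ is the gain and $\varepsilon\in\R$ the threshold.

\subsection{Connectivity kernel}

As in \cite{FSV}, $W=W_s\otimes W_{c,m}\otimes W_{c,a}$. The operator $W_{c,m}$ has kernel $\frac12e^{-\xi_c|\varrho-\varrho'|}$. The operators $W_s$ and $W_{c,a}$ are the convolutions, over $\R^2$ and over the circle with measure $d\varphi/2\pi$, with
\[
w_s(r)=\mu_se^{-|r|^2/2\alpha_s^2}-\nu_se^{-|r|^2/2\beta_s^2},\qquad
w_{c,a}(\varphi)=\mu_ce^{-\alpha_c|\varphi|}-\nu_ce^{-\beta_c(\pi-|\varphi|)}\quad(|\varphi|\le\pi).
\]
All these parameters are positive. The following is assumed throughout.

\begin{hypo}\label{hyp}
$\alpha_s<\beta_s$, $\ \int_{\R^2}w_s=0$, $\ \alpha_c\le\beta_c\le1$ and $\int_{-\pi}^{\pi}w_{c,a}\le0$.
\end{hypo}

\begin{remark}
The last condition reads $\mu_c(1-e^{-\pi\alpha_c})/\alpha_c\le\nu_c(1-e^{-\pi\beta_c})/\beta_c$. The values $(\alpha_c,\beta_c,\mu_c,\nu_c)=(0.3,0.4,0.6,0.69)$ of \cite{FSV} satisfy it. Some of our statements also require $\beta_s\le2\alpha_s$; three of the four experiments of \cite{FSV} have $\beta_s=1.9\,\alpha_s$. One convention differs: in \cite{FSV} the tails of $w_s$ are cut off, whereas we convolve periodic functions with the whole kernel.
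\end{remark}

\subsection{Stationary solutions and their stability}

Since $W$ annihilates constants, $U=\gamma V/2$ satisfies $dU/dt=-U+W_\gamma f(U)$, where
\[
W_\gamma=\tfrac\gamma4W,\qquad f(x)=\tanh(x-\varepsilon/2)+\tanh(\varepsilon/2).
\]
We study the stationary equation
\begin{equation}\label{eq:U}
U=W_\gamma f(U)
\end{equation}
in $C(\Omega)$, on which $W$ is compact. The operator $W$ gains one derivative in $(r,\varphi)$, and $(\xi_c^2-\partial_\varrho^2)W_{c,m}=\xi_c$. Hence the solutions are smooth and belong to the Sobolev spaces used in \cite{FSV}.

For a continuous function $c>0$ we put
\[
T_c=\sqrt c\;W_\gamma\sqrt c .
\]
This operator is compact and symmetric on $L^2(\Omega)$, and it has the same nonzero eigenvalues as $\psi\mapsto W_\gamma(c\psi)$. Stability always means linear stability. A solution $U$ is \emph{unstable} if $T_{f'(U)}$ has an eigenvalue larger than $1$. It is \emph{stable} if $T_{f'(U)}\le1$ and the solutions of $\psi=W_\gamma(f'(U)\psi)$ are spanned by $\partial_{r_1}U$, $\partial_{r_2}U$ and $\partial_\varphi U$.

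\section{The spectrum of $W$}\label{sec:spectrum}

\subsection{The color operators}

The operator $W_{c,m}$ is positive definite \cite[Proposition 13]{FSV} and has a positive kernel. Its largest eigenvalue $\lambda^m$ is simple, with an eigenfunction $e(\varrho)>0$, the leading saturation mode. The eigenvalue of $W_{c,a}$ on $e^{ij\varphi}$ is
\[
\lambda^a_j=\frac{\mu_c\alpha_c}{\pi}\,\frac{1-(-1)^je^{-\pi\alpha_c}}{\alpha_c^2+j^2}
-\frac{\nu_c\beta_c}{\pi}\,\frac{(-1)^j-e^{-\pi\beta_c}}{\beta_c^2+j^2}.
\]

\begin{proposition}\label{prop:hue}
For even $j$ we have $\lambda^a_j\le0$. On odd $j\ge1$ the sequence $j\lambda_j^a$ is positive and strictly decreasing. The ratios $\ell_j=\lambda^a_j/\lambda^a_1$ satisfy $\ell_3\le1/5$ and $\sum_{j\ge3,\ j\ \mathrm{odd}}\ell_j<1/2$.
\end{proposition}

\begin{proof}
For even $j$, $\lambda^a_j=A\alpha_c^2/(\alpha_c^2+j^2)-A'\beta_c^2/(\beta_c^2+j^2)$ with $0<A\le A'$ and $\alpha_c\le\beta_c$. For odd $j$, $\lambda^a_j$ is a positive combination of $1/(\alpha^2+j^2)$ with $\alpha\in\{\alpha_c,\beta_c\}$. As $\alpha\le1$, the function $j/(\alpha^2+j^2)$ decreases for $j\ge1$, and $\ell_j\le2/(1+j^2)$. The sum is thus less than $2(\pi^2/8-1)<1/2$.
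\end{proof}

Let $\omega$ denote the passage to the opponent color, $\omega U(r,\varrho,\varphi)=U(r,\varrho,\varphi+\pi)$.

\begin{corollary}\label{cor:opp}
Let $U$ solve \eqref{eq:U}. If $\omega U=U$, then $U=0$. If $\varepsilon=0$, then $\omega U=-U$.
\end{corollary}

\begin{proof}
We have $W_s\ge0$ by \eqref{eq:hw} below, so $W\le0$ on functions fixed by $\omega$. In the first case $\langle U,f(U)\rangle\le0$, whereas $xf(x)>0$ for $x\ne0$. In the second case $U+\omega U=W_\gamma(f(U)+f(\omega U))$. Since $f$ is odd and increasing, $f(U)+f(\omega U)$ has the sign of $U+\omega U$, and the same argument applies.
\end{proof}

\subsection{The spatial operator}

With $a=\alpha_s^2/2$ and $b=\beta_s^2/2$, the eigenvalue of $W_s$ on $e^{ik\cdot r}$ is $\hw(|k|)$, where
\begin{equation}\label{eq:hw}
\hw(\kappa)=2\pi\mu_s\alpha_s^2\,\big(e^{-a\kappa^2}-e^{-b\kappa^2}\big).
\end{equation}
On $[0,\infty)$ this function increases up to the critical wave number $k_c$, given by $k_c^2=\log(b/a)/(b-a)$, and then decreases. For $\kappa>0$ we set
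\[
s=a\kappa^2,\qquad g_\kappa(x)=\frac{\hw(x\kappa)}{\hw(\kappa)},\qquad g_*(x)=\tfrac43\,4^{-(x^2-1)/3}.
\]

\begin{proposition}\label{prop:space}
\leavevmode
\begin{enumerate}
\item If $\kappa\ge k_c$ and $x\ge1$, then $g=g_\kappa$ satisfies
\[
g(x)\le e^{-s(x-1)^2},\qquad 0\le-g'(x)\le2sx\,g(x),\qquad g''(x)\le4s^2x^2g(x).
\]
\item If $\beta_s\le2\alpha_s$, $\kappa\ge k_c$ and $x\ge3/2$, then $\max(1,s)\,g_\kappa(x)\le g_*(x)$.
\item If $\beta_s\le2\alpha_s$ and $\kappa\ge k_c/\sqrt2$, then $g_\kappa(3)<1/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $\tau=(b-a)\kappa^2$ we have
\begin{equation}\label{eq:g}
g_\kappa(x)=e^{-s(x^2-1)}\,\frac{1-e^{-\tau x^2}}{1-e^{-\tau}}.
\end{equation}
The logarithmic derivative in $x$ of the fraction is $2\tau x/(e^{\tau x^2}-1)$, which decreases. Hence $(\log g)''\le-2s$, and $g'(1)\le0$ gives the first bound in (1). For the other two, write $g=C(e^{-sx^2}-e^{-s'x^2})$ with $s'>s$. Then
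\[
0\le-g'=2xC\big(se^{-sx^2}-s'e^{-s'x^2}\big),\qquad g''=g'/x+4x^2C\big(s^2e^{-sx^2}-s'^2e^{-s'x^2}\big).
\]

Next let $h=\log(\beta_s/\alpha_s)$, $y=x^2$ and $\chi(h)=h\coth h$. Then
\[
g_{k_c}(x)=e^{-(y-1)\chi(h)}\frac{\sinh yh}{\sinh h},\qquad
h\,\partial_h\log g_{k_c}(x)=\chi(yh)-\chi(h)-(yh-h)\chi'(h).
\]
The last expression is nonnegative because $\chi$ is convex. Comparing with $h\to0$ and $h=\log2$, we obtain for $\beta_s\le2\alpha_s$
\begin{equation}\label{eq:sandwich}
x^2e^{1-x^2}\le g_{k_c}(x)\le g_*(x),\qquad x>0.
\end{equation}
For $x\ge1$ the fraction in \eqref{eq:g} is nonincreasing in $\tau$, since $y/(e^y-1)$ decreases. Put $s_c=ak_c^2=2h/(e^{2h}-1)<1$. For $\kappa\ge k_c$ we get $g_\kappa(x)\le e^{-(s-s_c)(x^2-1)}g_*(x)$ and $\max(1,s)\le e^{s-s_c}$, which gives (2). Finally $g_\kappa(3)$ decreases with $\kappa$, and by \eqref{eq:sandwich} its value at $k_c/\sqrt2$ is at most $2e^{-1/2}g_*(3/\sqrt2)<0.33$.
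\end{proof}

\section{Symmetries of the model and axial planforms}\label{sec:symmetries}

Equation \eqref{eq:U} is equivariant under $\cG=(D_4\ltimes T^2)\times O(2)$. Taking $l=2\pi$ in this section, the representations considered in \cite{FSV} are
\begin{equation}\label{eq:rep}
\cV=\Big\{e(\varrho)\re\big(A(r)e^{in\varphi}\big):\ A(r)=\sum_{k\in S}z_ke^{ik\cdot r}\Big\},\qquad n\ge1.
\end{equation}
Here $S$ is the $D_4$-orbit of $K_0=(1,0)$, or that of $K_0=(u,v)$ with $u,v$ positive and coprime, $u$ odd and $v$ even. The complex dimension $|S|$ is $4$ or $8$. The choice of saturation mode plays no role in this section.

The torus $\T$ of translations in $(r,\varphi)$ acts by $z_k\mapsto e^{i(k\cdot t+t_0)}z_k$, and $D_4$ permutes the indices. The map $\iota:(r,\varphi)\mapsto(-r,-\varphi)$ acts by $z_k\mapsto\bar z_k$. Together they generate $\cG$. A planform is axial if its isotropy subgroup $\Sigma$ satisfies $\dim_\R\Fix_\cV(\Sigma)=1$.

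\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
Planform & $A(r)$ & $|S|=4$ & $|S|=8$\\
\hline
HW, hue wave & $e^{iK\cdot r}$ & 1 & 1\\
SR, stripes & $\cos K\cdot r$ & 1 & 1\\
MW, modulated hue wave & $e^{iK\cdot r}+e^{iK'\cdot r}$ & 1 & 4\\
S2, spots & $\cos K\cdot r+\cos K'\cdot r$ & 1 & 3\\
PW, pinwheel lattice & $\cos K\cdot r+i\cos K'\cdot r$ & 1 & 3\\
\hline
superlattice $\mathrm{S2}_{u,v}$ & $\cos ur_1\cos vr_2+\cos vr_1\cos ur_2$ & & 1\\
superlattice $\mathrm{S4}_{u,v}$ & $\sin ur_1\sin vr_2-\sin vr_1\sin ur_2$ & & 1\\
third superlattice & $\cos ur_1\cos vr_2+i\cos vr_1\sin ur_2$ & & 1\\
fourth superlattice & $\sin ur_1\sin vr_2+i\sin vr_1\cos ur_2$ & & 1\\
\hline
\end{tabular}
\medskip
\caption{The axial planforms and the number of their conjugacy classes. Here $K,K'\in S$ and $K'\ne\pm K$. For MW, $K'$ is the image of $K$ under a reflection of $D_4$.}
\label{tab:axial}
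\end{table}

\begin{proposition}\label{prop:axial}
Up to conjugacy, $\cG$ has exactly five axial subgroups if $|S|=4$ and sixteen if $|S|=8$. Their planforms are those of Table~\ref{tab:axial}.
\end{proposition}

\begin{proof}
Let $z$ be axial, with isotropy $\Sigma$ and support $S'\subset S$. The restriction of $z$ to a $\Sigma$-orbit of indices is fixed by $\Sigma$. Hence $\Sigma$ is transitive on $S'$, and we may assume $|z_k|=1$ there. Moreover an index $k\in S'$ is fixed by some antilinear element of $\Sigma$. Otherwise, averaging over $\Sigma$ the vectors supported at $k$ would give fixed vectors with an arbitrary complex $k$-th entry. Conversely, these two properties imply that the fixed vectors supported in $S'$ form a real line. Note that $|S'|$ divides $8$.

If $|S'|\le2$, a translation makes the entries of $z$ equal to $1$. If $|S'|=4$, then $S'=\{\pm K,\pm K'\}$ and the $\T$-orbit of $z$ is determined by $z_Kz_{-K}/(z_{K'}z_{-K'})$. The antilinear element conjugates this number, so it equals $\pm1$. In all these cases $z$ has a real translate, and the stabilizer of $S'$ in $D_4$ preserves $\T z$, so both properties do hold. A fixed vector also vanishes outside $S'$. Indeed $\Sigma\cap\T$ acts trivially on the $k$-th entry only if $k$ lies in the affine lattice generated by $S'$. This lattice is contained in a line, or is $\{\frac j2(K+K')+\frac{j'}2(K-K'):j,j'\text{ odd}\}$, so it meets the circle $|k|=|K|$ only in $S'$. For $|S|=4$ we obtain the five planforms.

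For $|S|=8$ the group $D_4$ acts simply transitively on $S$. Up to $D_4$ we then have $S'=HK_0$ for a unique subgroup $H\subset D_4$. The six subgroups of order at most two give one class each, and the three of order four give two each.

Let finally $H=D_4$. The antilinear element lies in $\T\iota$, so after a translation $z\in\{\pm1\}^S$. The differences of elements of $S$ generate $\Lambda=\{(p,q)\in\Z^2:p+q\text{ even}\}$. Modulo $2\Lambda$ the set $S$ splits into the four pairs
\[
\{(u,\pm v)\},\quad\{(-u,\pm v)\},\quad\{(\pm v,u)\},\quad\{(\pm v,-u)\}.
\]
The sign changes induced by $\T$ are the affine characters of $(K_0+\Lambda)/2\Lambda$. They consist of one sign for each pair, the four signs having product $1$. A complete set of invariants of $z$ is therefore given by its products $\pi_1,\dots,\pi_4$ over the pairs and its product $\Pi$ over the four rotations of $K_0$. Transitivity of $\Sigma$ means that $D_4$ preserves these invariants. This forces $\pi_1=\dots=\pi_4$. That is also sufficient, because rotations preserve $\Pi$ and reflections change it to $\Pi\pi_1\pi_2\pi_3\pi_4$. The four values of $(\pi_1,\Pi)$ give the last four rows.
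\end{proof}

\begin{remark}
The local theorem of \cite{FSV} applies to all these subgroups. That paper lists SR and S2 for $|S|=4$, presenting this list as complete, and $\mathrm{S2}_{u,v}$ and $\mathrm{S4}_{u,v}$ for $|S|=8$. Its Proposition 15 leaves out the isotropy subgroups in which a reflection of hue occurs only in combination with a spatial symmetry, as it does in $\iota$. Table~\ref{tab:axial} is the stationary counterpart of the Hopf classifications in \cite{SK,DGSS,Dawes}, where HW and PW correspond to travelling and alternating rolls, and it is related to the three-dimensional planforms of \cite{Dionne}. We do not claim that these patterns are new as such.
\end{remark}

In a hue wave with $n=1$ the most active hue at $r$ is $-K\cdot r$, so the pattern consists of parallel rainbows. In a pinwheel lattice this hue winds around the isolated zeros of $A$.

\section{Global continuation of the planforms}\label{sec:global}

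We return to an arbitrary $l$. Fix an odd $n\ge1$, one of the first five rows of Table~\ref{tab:axial}, and any nonzero $K,K'\in\cL^*$ with $|K|=|K'|$ and $K'\ne\pm K$. By Proposition~\ref{prop:hue}, even values of $n$ produce no bifurcation. Set
\[
X=\tfrac12(K+K')\cdot r,\qquad Y=\tfrac12(K-K')\cdot r,\qquad\kappa_\pm=\tfrac12|K\pm K'|.
\]
We attach to the planform $d$ angles $\theta=(\theta_1,\dots,\theta_d)$. Since $K+K'\perp K-K'$, the operator $W_s\otimes W_{c,a}$ multiplies $e^{ij\cdot\theta}$ by the following number, which is even in each $j_i$.
\[
\begin{array}{lll}
\text{HW}&\theta=(K\cdot r+n\varphi)&\lambda^a_{nj_1}\,\hw(j_1|K|)\\[2pt]
\text{SR}&\theta=(n\varphi,\,K\cdot r)&\lambda^a_{nj_1}\,\hw(j_2|K|)\\[2pt]
\text{MW}&\theta=(X+n\varphi,\,Y)&\lambda^a_{nj_1}\,\hw\big((j_1^2\kappa_+^2+j_2^2\kappa_-^2)^{1/2}\big)\\[2pt]
\text{S2, PW}\quad&\theta=(n\varphi,\,X,\,Y)\quad&\lambda^a_{nj_1}\,\hw\big((j_2^2\kappa_+^2+j_3^2\kappa_-^2)^{1/2}\big)
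\end{array}
\]
Up to a factor and a translation, the planform is $\Phi=e(\varrho)\prod\cos\theta_i$, except for PW, where it is $\Phi=e(\varrho)(\prod\cos\theta_i+\prod\sin\theta_i)$. Its eigenvalue and its bifurcation point are
\[
\lambda=\lambda^m\lambda^a_n\hw(|K|),\qquad\gamma_0=\frac4{\lambda f'(0)}=\frac1{\lambda\,\mathrm{Sig}'(-\varepsilon)}.
\]
Our condition on the wave vectors is
\begin{equation}\label{eq:C}\tag{C}
\begin{cases}
g_{|K|}(3)\le1&\text{for HW},\\
g_{|K|}(3)<1/3&\text{for SR},\\
g_{\kappa_+}(3)<1/3\ \text{ and }\ g_{\kappa_-}(3)<1/3&\text{for MW, S2 and PW}.
\end{cases}
\end{equation}

\begin{remark}\label{rem:C}
For HW the condition always holds at the first bifurcation, where $K$ maximizes $\hw$ on $\cL^*$. If $\beta_s\le2\alpha_s$, $|K|\ge k_c$ and $K'\perp K$, it holds for all five planforms by Proposition~\ref{prop:space}(3). It does not involve the gaps between bifurcation points, and so does not deteriorate for a large cortex.
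\end{remark}

\subsection{Positivity of $W$ on a nodal cell}

Let $\cY$ be the space of $L^2$ functions of $(\varrho,\theta)$ that are even and $\pi$-antiperiodic in each angle. Let $\cY_i$ be defined in the same way, but with oddness in $\theta_i$. We identify these spaces with $L^2(B)$, where $B=[0,1]\times(0,\pi/2)^d$. Their elements are functions on $\Omega$, because a translation in $\cL$ shifts $X$ and $Y$ by multiples of $\pi$ of the same parity.

Call a positive summable sequence $(m_j)$, indexed by odd $j\ge1$, \emph{admissible} if $m_1>3m_3\ge5m_5\ge\cdots$. The next lemma is a classical argument going back to Fej\'er.

\begin{lemma}\label{lem:fejer}
If $(m_j)$ is admissible, then $w(x)=\sum m_j\cos jx$ is strictly decreasing on $[0,\pi]$. In particular $w(x)+w(y)>0$ whenever $|x|+|y|<\pi$.
\end{lemma}

\begin{proof}
On $(0,\pi)$ we have $\sin x+\sin3x+\dots+\sin jx=\sin^2(\frac{j+1}2x)/\sin x\ge0$. By Abel summation every partial sum $w_J$ satisfies $-w_J'(x)\ge(m_1-3m_3)\sin x$. This gives the first claim. The second follows from $w(\pi-y)=-w(y)$.
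\end{proof}

\begin{proposition}\label{prop:positive}
Assume \eqref{eq:C}. On $\cY$ and on each $\cY_i$, the operator $W$ is positive semidefinite and its kernel is positive on $B\times B$. On $\cY$ this kernel is a finite sum of positive multiples of products
\[
e^{-\xi_c|\varrho-\varrho'|}\prod_{i=1}^d\big[w_i(\theta_i-\theta_i')+w_i(\theta_i+\theta_i')\big],
\]
where each $w_i$ comes from an admissible sequence. The kernel on $\cY_i$ is obtained from it by the reflection $\theta_i\mapsto\pi/2-\theta_i$.
\end{proposition}

\begin{proof}
A multiplier $m_j$ acting on the functions $\cos jx$, $j$ odd, has kernel $\frac2\pi[w(x-x')+w(x+x')]$ on $(0,\pi/2)$. By Lemma~\ref{lem:fejer} it suffices to write each multiplier as a sum of tensor products of admissible sequences.

The sequence $\lambda^a_{nj}$ is admissible by Proposition~\ref{prop:hue}. Admissibility is preserved under multiplication by a positive nonincreasing sequence. This settles HW, since $\hw$ is unimodal. Suppose now that $g_\kappa(3)<1/3$. By \eqref{eq:g}, also $e^{-8b\kappa^2}<e^{-8a\kappa^2}<1/3$. The functions $x\hw(x\kappa)$, $xe^{-a\kappa^2x^2}$ and $xe^{-b\kappa^2x^2}$ are log-concave on $x>0$ and smaller at $3$ than at $1$. Hence $\hw(j\kappa)$, $e^{-a\kappa^2j^2}$ and $e^{-b\kappa^2j^2}$ are admissible. This settles SR, and the other cases follow from
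\[
\hw\big((x^2+y^2)^{1/2}\big)=\hw(x)\,e^{-ay^2}+e^{-bx^2}\,\hw(y).
\]
Finally, the reflection commutes with $W$, preserves $B$ and exchanges $\cY$ and $\cY_i$.
\end{proof}

We can therefore use Jentzsch's theorem \cite[Theorem XIII.43]{RS}: a compact positive semidefinite operator with an almost everywhere positive kernel has a simple largest eigenvalue, with a positive eigenfunction. It applies to $T_c$ on $\cY$ and $\cY_i$ whenever $c$ is even and $\pi$-periodic in each angle. It has two consequences. A nonnegative eigenfunction belongs to the largest eigenvalue. This eigenvalue increases strictly when $c$ increases strictly on $B$.

\subsection{The global branches}

Let $\Sigma\subset\cG$ be the isotropy subgroup of $\Phi$. We let $\cX$ be the space of continuous functions of $(\varrho,\theta)$ that are fixed by $\Sigma$ and have the following symmetries.
\begin{itemize}
\item For HW, SR, MW and S2: they are even and $2\pi$-periodic in each angle, and unchanged when any two angles are shifted by $\pi$. We put $\sigma=\omega$.
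\item For PW, where we assume $\varepsilon=0$: they are $\pi$-antiperiodic in each angle, unchanged when any two angles change sign, and unchanged under $\theta\mapsto\frac\pi2(1,1,1)-\theta$. We let $\sigma$ be the reflection $\varphi\mapsto\pi-\varphi$.
\end{itemize}
The space $\cX$ contains $\Phi$ and is invariant under $W$, $f$ and $\omega$. For $U\in\cX$ the \emph{contrast}
\[
D=U-\sigma U
\]
belongs to $\cY$. In the first four cases it is the difference between the potentials of a color and of its opponent.

\begin{theorem}\label{thm:global}
Let $n$ be odd and assume \eqref{eq:C}. Let $\varepsilon\in\R$ for HW, SR, MW and S2, and let $\varepsilon=0$ for PW. There is a closed connected set $\cC\subset(0,\infty)\times\cX$ of solutions $(\gamma,U)$ of \eqref{eq:U}, containing $(\gamma_0,0)$, with the following properties.
\begin{enumerate}
\item For every $\gamma>\gamma_0$, the set $\cC$ contains a solution with gain $\gamma$.
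\item At every point of $\cC$ other than $(\gamma_0,0)$, the contrast has exactly the sign of $\prod\cos\theta_i$, and the isotropy subgroup of $U$ is exactly $\Sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first note that $D\ne0$ if $U\in\cX\setminus\{0\}$ solves \eqref{eq:U} or $WU=\lambda U$. For $\sigma=\omega$ this follows from Corollary~\ref{cor:opp} and Proposition~\ref{prop:hue}. For PW, $D=0$ means that $U$ is even about $\theta_1=\pi/2$, hence odd in $\theta_1$. The last symmetry of $\cX$ then makes $U$ odd about $\theta_1=\pi/2$, so $U=0$.

On $\cY$ the eigenvalue $\lambda$ has the positive eigenfunction $e\prod\cos\theta_i$, so it is simple. The map $U\mapsto D$ commutes with $W$, and thus $\lambda$ is simple on $\cX$. It is algebraically simple because $W$ is symmetric.

We use the following theorem \cite[Theorem 1.3]{Rab}. Consider $U=\gamma L_0U+H(\gamma,U)$ in a Banach space, where $L_0$ is linear and compact, and $H$ is continuous, compact and $o(\|U\|)$ locally uniformly in $\gamma$. Let $1/\gamma_0$ be an eigenvalue of $L_0$ of odd algebraic multiplicity. Then the closure of the set of nonzero solutions has a component $\cC_0$ through $(\gamma_0,0)$, which is unbounded or contains another point $(\gamma,0)$. We apply this in $\cX$ with $L_0=f'(0)W/4$. As $|f(x)|\le|x|$, there is no nonzero solution for small $|\gamma|$, so $\gamma>0$ on $\cC_0$.

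Subtracting from \eqref{eq:U} its image under $\sigma$ gives
\begin{equation}\label{eq:D}
D=W_\gamma(cD),\qquad c=\int_0^1f'(\sigma U+tD)\,dt>0.
\end{equation}
The weight $c$ is a symmetric function of $(U,\sigma U)$, and is unchanged by $U\mapsto-U$ when $\varepsilon=0$. It is therefore even and $\pi$-periodic in each angle. Let $\Lambda_1>\Lambda_2$ be the two largest eigenvalues of $T_c$ on $\cY$. They depend continuously on $(\gamma,U)\in(0,\infty)\times\cX$.

The subset of $\cC_0$ on which $\Lambda_1=1$ is closed and contains $(\gamma_0,0)$. It is also open. Indeed, near one of its points we have $\Lambda_2<1$. At a nonzero solution, $1$ is an eigenvalue by \eqref{eq:D}, so $\Lambda_1=1$ at all nonzero solutions in this neighborhood and at their limits. Hence $\Lambda_1=1$ on all of $\cC_0$.

At $(\gamma,0)$ we have $\Lambda_1=\gamma/\gamma_0$. So $\cC_0$ contains no other trivial solution and is unbounded. Since $f$ is bounded, $\|U\|_\infty\le C\gamma$, and $\gamma$ is unbounded on $\cC_0$. At the nonzero solutions in $\cC_0$, the function $\sqrt c\,D$ is a leading eigenfunction of $T_c$, so $D$ has a strict sign on $B$.

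The closed subsets $\cC_\pm=\{\pm D\ge0\text{ on }B\}$ cover $\cC_0$ and meet only at $(\gamma_0,0)$, so both are connected. They are exchanged by $\omega$. Thus $\cC=\cC_+$ satisfies (1) and the statement on signs.

Finally, project $U$ orthogonally on the modes $e(\varrho)e^{i(k\cdot r\pm n\varphi)}$ with $|k|=|K|$. On $\cX$ this keeps only the terms with all $|j_i|=1$, so the result is a multiple of $\Phi$. It is nonzero because $D>0$ on $B$. The projection commutes with $\cG$, so every symmetry of $U$ lies in $\Sigma$.
\end{proof}

For zero threshold the branches have no folds. The proof follows Krasnosel'skii's method for concave operators \cite{Kras}.

\begin{proposition}\label{prop:curve}
Let $\varepsilon=0$, assume \eqref{eq:C}, and consider HW, SR, MW or S2. Then $\cC\setminus\{(\gamma_0,0)\}$ is the graph of an analytic map $\gamma\mapsto u_\gamma$ on $(\gamma_0,\infty)$. The function $u=u_\gamma$ is the only solution in $\cY$ that is positive on $B$, and $\partial_{\theta_i}u<0$ on $B$. With $\eta=\sech^2u$, the largest eigenvalue of $T_\eta$ is less than $1$ on $\cY$, and it is simple and equal to $1$ on each $\cY_i$.
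\end{proposition}

\begin{proof}
By Corollary~\ref{cor:opp}, $D=2U$ on $\cC$. Let $u,v\in\cY$ be solutions with the same gain, both positive on $B$. On $B$ we have
\[
c:=\int_0^1\sech^2\big(tu+(1-t)v\big)\,dt\ <\ h:=\int_0^1\sech^2(tu)\,dt\ <\ 1.
\]
Since $u=W_\gamma(hu)$, the largest eigenvalue of $T_h$ on $\cY$ is $1$. Hence $\gamma>\gamma_0$, and the largest eigenvalue of $T_c$ is less than $1$. As $u-v=W_\gamma(c(u-v))$, we get $u=v$ and $c=\eta$. The implicit function theorem gives analyticity.

For $\gamma>\gamma_0$ and small $\delta>0$, the function $u_0=\delta\Phi$ satisfies $u_0\le W_\gamma\tanh u_0$ on $B$. The iterates $u_{k+1}=W_\gamma\tanh u_k$ increase on $B$ and form a relatively compact sequence, so they converge to $u$. By positivity on $\cY_i$ they all satisfy $\partial_{\theta_i}u_k\le0$ on $B$. Thus $\psi=-\partial_{\theta_i}u$ is nonnegative and nonzero. It satisfies $\psi=W_\gamma(\eta\psi)$, which gives the remaining claims.
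\end{proof}

\section{Stability of the planforms}\label{sec:stability}

In this section $\varepsilon=0$, so $f=\tanh$. We now let $S$ be the set of vectors that maximize $\hw(|k|)$ on $\cL^*$. The largest eigenvalue of $W$ is $\lambda_p=\lambda^m\lambda^a_1\hw(|K|)$ with $K\in S$. Its eigenspace $\cV$ is given by \eqref{eq:rep} with $n=1$, and the first bifurcation occurs at $\gamma_p=4/\lambda_p$.

\subsection{The stable solutions near the first bifurcation}

Stability conditions for the axial branches of the Hopf normal form are given in \cite{SK,Dawes}, and the analogue of PW was found to be stable near threshold in lasers \cite{FMN}. The next statement covers all stationary solutions, axial or not, and $\cV$ need not be irreducible.

\begin{theorem}\label{thm:onset}
Let $\varepsilon=0$ and suppose that all vectors of $S$ have the same length. For $\gamma>\gamma_p$ close enough to $\gamma_p$ there is, up to translations in $(r,\varphi)$, exactly one stable solution with leading term HW for each $K\in S$, and exactly one with leading term PW for each two distinct pairs $\{\pm K\},\{\pm K'\}\subset S$. Every other solution of \eqref{eq:U} is unstable.
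\end{theorem}

\begin{proof}
\emph{Reduction.} At $\gamma=\gamma_p$ a solution satisfies $\langle U,\tanh U\rangle\le\|\tanh U\|_2^2$, so $U=0$. By compactness all solutions tend to $0$ as $\mu=\gamma/\gamma_p-1\downarrow0$. The zero solution is unstable for $\mu>0$. Let $\mathsf P$ be the orthogonal projection on $\cV$ and $\tilde v=\mathsf PU$. The Lyapunov--Schmidt reduction gives $U=\tilde v+O(|\tilde v|^3)$ and
\[
\mu\tilde v-\tfrac13\mathsf P\tilde v^3=O(\mu|\tilde v|^3+|\tilde v|^5).
\]
Pairing with $\tilde v$ shows that $|\tilde v|^2$ is comparable to $\mu$ if $U\ne0$. With $\tilde v=\sqrt\mu\,v$, the equation becomes an equivariant perturbation, of size $O(\mu)$ in $C^1$, of
\[
\nabla J(v)=0,\qquad J(v)=\int\big(\tfrac1{12}v^4-\tfrac12v^2\big).
\]
Moreover $f'(U)=1-\mu v^2+O(\mu^2)$. By first order perturbation theory, the eigenvalues of $T_{f'(U)}$ near $1$ are $1-\mu\nu+O(\mu^2)$, where $\nu$ runs over the eigenvalues of $J''(v)$. The others stay below $1$. Hence the solutions that are not unstable accumulate only at nonzero critical points of $J$ with $J''\ge0$.

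In terms of $A$ we have $J=C_1Q-C_2N$, where $C_1,C_2>0$, $Q=\int|A|^4$ and $N=\int|A|^2$. By homogeneity we must find the critical points of $Q$ on the sphere $N=1$ that have a nonnegative Hessian.

\emph{Critical points.} Split $S$ into pairs $\{\pm k_i\}$ and put $N_i=|z_{k_i}|^2+|z_{-k_i}|^2$, $p_i=z_{k_i}z_{-k_i}$ and $P=\sum p_i$. Two points of a circle centered at $0$ are determined by their sum unless this sum is $0$. Therefore
\begin{equation}\label{eq:Q}
Q=2N^2-\sum_i\big(N_i^2+2|p_i|^2\big)+4|P|^2 .
\end{equation}
At the points we seek, $Q$ cannot have a negative second derivative along a smooth curve on the sphere. Call a pair active if $N_i>0$. If only one pair $\{\pm k\}$ is active, then $Q=1+2|z_k|^2|z_{-k}|^2$ is strictly concave in $|z_k|^2$. So one amplitude vanishes, and we have HW.

Suppose that at least two pairs are active. If $|z_{k_i}|\ne|z_{-k_i}|$, the map $(z_{k_i},z_{-k_i})\mapsto(N_i,p_i)$ is a submersion at that point. We can then multiply another active pair by $\sqrt{1+t}$ and vary $(N_i,p_i)$ affinely in $t$ so that $N$ and $P$ stay constant. By \eqref{eq:Q} this gives $Q''<0$. Hence $N_i=2|p_i|$ for all $i$.

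If two active pairs have $p_1/p_2\notin(-\infty,0)$, we can change the moduli to $|p_1|+t$ and $|p_2|-t$ smoothly, keeping $p_1+p_2$ fixed and $N_i=2|p_i|$. Again $Q''<0$. So any two nonzero $p_i$ point in opposite directions, and exactly two pairs are active. Then $Q=\frac54+\frac14(N_1-N_2)^2$, and criticality gives $N_1=N_2$. This is PW.

\emph{Nondegeneracy.} On the sphere $Q=1+\int(|A|^2-1)^2$. At $A=e^{iK\cdot r}$ the Hessian in a tangent direction $A'$ is thus $8\int(\re\bar AA')^2$. It vanishes only for $A'\in i\R A$, because $2K-k\notin S$ for $k\in S\setminus\{K\}$. Near PW, let $N'$ be the mass of the other pairs, $\Delta_i=|z_{k_i}|^2-|z_{-k_i}|^2$ and $\arg(p_1/p_2)=\pi+\zeta$. As $4|p_i|^2=N_i^2-\Delta_i^2$, formula \eqref{eq:Q} gives, up to cubic terms in the distance to the orbit,
\[
Q=\tfrac54+\tfrac32N'+\tfrac14(N_1-N_2)^2+\tfrac12(\Delta_1^2+\Delta_2^2)+\tfrac14\zeta^2 .
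\]
In both cases $J''$ is positive definite transversally to the $\T$-orbit.

Each of these orbits contains a point with real amplitudes, where its tangent space is purely imaginary. The implicit function theorem in the subspace fixed by $\iota$ gives a solution for small $\mu$. Applied to the normal component of the equation on a normal slice, it shows that all nearby solutions are translates of this one. The derivatives of $U$ account for the eigenvalues that come from $\ker J''$, so the solution is stable.
\end{proof}

\subsection{Stripes and spots at arbitrary gain}

We use a two-point rearrangement, a device taken from Baernstein and Taylor \cite{BT}.

\begin{theorem}\label{thm:unstable}
Let $\varepsilon=0$, let $n$ be odd and assume \eqref{eq:C}. For SR, MW and S2, the solution $u_\gamma$ is unstable for every $\gamma>\gamma_0$.
\end{theorem}

\begin{proof}
Here $d\ge2$. By Proposition~\ref{prop:curve}, $\xi=-\sqrt\eta\,\partial_{\theta_2}u_\gamma\in\cY_2$ is positive on $B$ and satisfies $T_\eta\xi=\xi$. Also $\eta$ increases strictly with $\theta_1$ on $B$. We display only the variable $\theta_1$ and write $x^*=\pi/2-x$. Put $\eta^\#(x)=\eta(x^*)$. Since $\eta$ is even in $\theta_1$, this is a translate of $\eta$, and $T_{\eta^\#}$ has the same spectrum as $T_\eta$ on $L^2(\Omega)$.

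Define $\xi^\#\in\cY_2$ by
\[
\xi^\#(x)=\max(\xi(x),\xi(x^*)),\qquad\xi^\#(x^*)=\min(\xi(x),\xi(x^*)),\qquad 0<x<\pi/4.
\]
It has the same norm as $\xi$. Let $z=\sqrt\eta\,\xi$ and $z^\#=\sqrt{\eta^\#}\,\xi^\#$, and write $z_\pm(x)=\frac12(z(x)\pm z(x^*))$. As $\eta(x)<\eta(x^*)$,
\begin{equation}\label{eq:rearr}
z^\#_+\ge z_+>0,\qquad z^\#_-\ge|z_-|,\qquad z^\#_++z^\#_->z_++z_- .
\end{equation}
By Proposition~\ref{prop:positive}, the kernel of $W$ on $\cY_2$ is a sum of terms $w(\theta_1-\theta_1')+w(\theta_1+\theta_1')$ multiplied by positive kernels in the other variables. In $\langle Wz,z\rangle$ group the four points with $\theta_1\in\{x,x^*\}$ and $\theta_1'\in\{y,y^*\}$, where $0<x,y<\pi/4$. With primes denoting values at the second point, such a term contributes twice
\begin{align*}
&z_+z_+'\big[w(x-y)+w(\tfrac\pi2-x-y)\big]+z_-z_-'\big[w(x-y)-w(\tfrac\pi2-x-y)\big]\\
&\quad+z_-z_+'\big[w(x+y)+w(\tfrac\pi2+x-y)\big]+z_+z_-'\big[w(x+y)+w(\tfrac\pi2-x+y)\big].
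\end{align*}
All four brackets are positive by Lemma~\ref{lem:fejer}. By \eqref{eq:rearr} the expression increases strictly when $z$ is replaced by $z^\#$. Therefore $\langle T_{\eta^\#}\xi^\#,\xi^\#\rangle>\langle T_\eta\xi,\xi\rangle=\|\xi^\#\|^2$.
\end{proof}

\subsection{Hue waves at arbitrary gain}

Let $u=u_\gamma$ be the hue wave with $n=1$ and $K\in S$. It exists for all $\gamma>\gamma_p$ by Remark~\ref{rem:C}. Put $t=K\cdot r+\varphi+\pi/2$. Then $\eta=\sech^2u$ is even and $\pi$-periodic in $t$, and strictly decreasing on $(0,\pi/2)$. Its Fourier coefficients $\eta_j(\varrho)$ satisfy, for $k\ge1$,
\[
\eta_{2k}=\frac2\pi\int_0^{\pi/2}(-\partial_t\eta)\,\frac{\sin2kt}{2k}\,dt .
\]
Since $|\sin2kt|\le k\sin2t$ on this interval, and $\eta>0$, we get
\begin{equation}\label{eq:eta}
|\eta_{2k}|\le\eta_2\quad(k\ne0),\qquad0<\eta_2\le\eta_0 .
\end{equation}

The complexified space $L^2(\Omega)$ is the orthogonal sum, over $q\in\cL^*$, of the $T_\eta$-invariant spaces of functions $e^{iq\cdot r}\chi(\varrho,t)$. Even and odd harmonics in $t$ decouple, and $T_\eta\le0$ on the even ones. From now on $\chi$ has only odd harmonics, and the indices $j,j'$ are odd. Set
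\[
R=\big(\tfrac\gamma4\lambda^a_1\hw(|K|)\,W_{c,m}\big)^{1/2},\qquad y_j=R\,(\sqrt\eta\,\chi)_j\in L^2(0,1),\qquad N_j=\|y_j\|^2,
\]
where $(\cdot)_j$ is the $j$-th Fourier coefficient in $t$. The quadratic form of $T_\eta$ is then
\[
F_q(\chi)=\sum_jm_j(q)N_j,\qquad m_j(q)=\ell_{|j|}\,\frac{\hw(|q+jK|)}{\hw(|K|)}\in[0,1].
\]
The space with $q=0$ is the complexification of $\cY\oplus\cY_1$. By Proposition~\ref{prop:curve}, $F_0(\chi)\le\|\chi\|^2$, with equality only on the multiples of $\sqrt\eta\,\partial_tu$. The next lemma turns this into inequalities in which the gain no longer appears.

\begin{lemma}\label{lem:N}
Let $\|\chi\|=1$. Then $N_j<1$ for all $j$, and $N_j+N_{j'}\le1$ for $j\ne j'$. If $\chi$ is odd in $t$, then $N_1+N_{-1}+N_j\le1$ for $j\ge3$.
\end{lemma}

\begin{proof}
As $m_{\pm1}(0)=1$, the map $\chi\mapsto(y_1,y_{-1})$ is a contraction. Its adjoint sends $(h,h)$ to $2\sqrt\eta\,(Rh)\cos t$. Hence
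\begin{equation}\label{eq:R}
\int_0^1(\eta_0+\eta_2)|Rh|^2\,d\varrho\le\|h\|^2 .
\end{equation}
By continuity $\eta_0\le\vartheta(\eta_0+\eta_2)$ on $[0,1]$ for some $\vartheta<1$. The adjoint of $\chi\mapsto y_j$ therefore has norm less than $1$.

The adjoint of $\chi\mapsto(y_j,y_{j'})$ sends $(h,h')$ to $\sqrt\eta\,(Rh\,e^{ijt}+Rh'e^{ij't})$. The squared norm of this function is the integral in $\varrho$ of a quadratic form in $(Rh,Rh')$, given by the first of the matrices
\[
\begin{pmatrix}\eta_0&\eta_{j-j'}\\ \eta_{j-j'}&\eta_0\end{pmatrix},\qquad
\begin{pmatrix}\eta_0-\eta_2&(\eta_{j-1}-\eta_{j+1})/\sqrt2\\(\eta_{j-1}-\eta_{j+1})/\sqrt2&(\eta_0-\eta_{2j})/2\end{pmatrix}.
\]
For odd $\chi$ we have $N_1=N_{-1}$. On odd functions, the adjoint of $\chi\mapsto(\sqrt2y_1,y_j)$ sends $(h,h')$ to $i\sqrt\eta\,(\sqrt2Rh\sin t+Rh'\sin jt)$, which gives the second matrix. By \eqref{eq:eta} both matrices are at most $(\eta_0+\eta_2)\mathrm{Id}$. For the second, the difference has diagonal entries $2\eta_2$ and at least $\eta_2$, and off-diagonal entries of modulus at most $\sqrt2\eta_2$. We conclude by \eqref{eq:R}.
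\end{proof}

\begin{theorem}\label{thm:stable}
Let $\varepsilon=0$ and $\beta_s\le2\alpha_s$, and let $K\in S$ satisfy $|K|\ge k_c$. Then the hue wave $u_\gamma$ with $n=1$ and wave vector $K$ is stable for every $\gamma>\gamma_p$.
\end{theorem}

\begin{proof}
We must show that $F_q(\chi)<1$ for $q\ne0$ and $\|\chi\|=1$. By complex conjugation we may assume $p=q\cdot K/|K|^2\ge0$. If $p=0$, then $|q+jK|>|jK|\ge k_c$, so $m_j(q)<m_j(0)$ for all $j$ and we are done.

Let $p>0$ and $s=a|K|^2$. Let $g=g_{|K|}$ on $[1,\infty)$ and $g=1$ on $(-\infty,1]$. Since $|q+jK|\ge|j+p|\,|K|$,
\begin{equation}\label{eq:m}
m_{\pm j}(q)\le\ell_j\,g(j\pm p),\qquad m_{\pm j}(0)=\ell_j\,g(j),\qquad j\ge1 .
\end{equation}
We shall use Propositions~\ref{prop:hue} and \ref{prop:space} together with the values
\[
g_*(\tfrac32)<0.75,\quad g_*(2)=\tfrac13,\quad g_*(\tfrac52)<0.118,\quad g_*(3)<0.0331,\quad g_*(\tfrac92)<0.0002 .
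\]

\emph{First case: $\max(1,s)p^2\ge1/4$.} If $p\ge1$, then by \eqref{eq:m}
\[
\sum_jm_j(q)\le1+g_*(2)+\tfrac12\big(1+g_*(3)\big)<1.97 .
\]
If $p<1$, then $g(1+p)\le\max(g_*(\frac32),e^{-1/4})<0.78$, and
\[
\sum_jm_j(q)\le1.78+\tfrac12\big(g_*(2)+g_*(3)\big)<1.97 .
\]
Let $N_*=\max_jN_j<1$. By Lemma~\ref{lem:N} all the other $N_j$ are at most $\min(N_*,1-N_*)$. Since $m_j(q)\le1$, we get $F_q\le N_*+0.97(1-N_*)<1$.

\emph{Second case: $\max(1,s)p^2<1/4$.} Put
\[
\delta=1-F_0(\chi)\ge0,\qquad E=\sum_{|j|\ge3}m_j(0)<0.034,\qquad\delta'=\frac\delta{1-E},\qquad M=\max_{|j|\ge3}N_j .
\]
Lemma~\ref{lem:N} gives $M+N_{-1}\le1\le\delta+N_1+N_{-1}+EM$, that is,
\begin{equation}\label{eq:N1}
N_1\ge(1-E)(M-\delta').
\end{equation}
The odd part $\chi^o$ of $\chi$ has coefficients $y_j^o=\frac12(y_j-y_{-j})$. The nonnegative form $\|\chi\|^2-F_0(\chi)$ splits over the even and odd parts, so $\|\chi^o\|^2-F_0(\chi^o)\le\delta$. By the last statement of Lemma~\ref{lem:N}, $M^o=\max_{j\ge3}\|y_j^o\|^2$ satisfies $M^o\le\delta+EM^o$, so $M^o\le\delta'$. Consequently
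\begin{equation}\label{eq:asym}
|N_{-j}-N_j|\le4\sqrt{M\delta'},\qquad j\ge3 .
\end{equation}

Let $L=\frac78sp^2$. Then $0<L<\frac14$ and $1-g(1+p)\ge1-e^{-sp^2}\ge L$. Define also
\[
G=\sum_{j\ge3}\ell_j\big[g(j-p)+g(j+p)-2g(j)\big]_+,\qquad H=\sum_{j\ge3}\ell_j\big[g(j)-g(j+p)\big].
\]
We have $p<\frac12$, and $xg_*$ and $x^2g_*$ decrease for $x\ge\frac32$. Proposition~\ref{prop:space} therefore yields
\begin{align*}
G&\le4sp^2\sum_{j\ge3}\ell_j(j-\tfrac12)^2g_*(j-\tfrac12)\le sp^2\big(5g_*(\tfrac52)+\tfrac{81}2g_*(\tfrac92)\big)<0.6\,sp^2,\\
H&\le2\sqrt s\,p\sum_{j\ge3}\ell_j\,j\,g_*(j)\le3g_*(3)\sqrt s\,p<0.1\sqrt s\,p .
\end{align*}
For $j\ge3$, the terms $\pm j$ of $F_q-F_0$ add up to at most $\ell_j$ times
\[
\big[g(j-p)+g(j+p)-2g(j)\big]N_{-j}+\big[g(j)-g(j+p)\big](N_{-j}-N_j).
\]
With \eqref{eq:asym} this gives
\begin{equation}\label{eq:final}
F_q-1\le-\delta-LN_1+GM+4H\sqrt{M\delta'} .
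\end{equation}
Let $Z=LM+(1-L)\delta'$. By \eqref{eq:N1}, $\delta+LN_1\ge(1-E)Z$. Moreover $M\le Z/L$ and $2\sqrt{M\delta'}\le Z/\sqrt{L(1-L)}$. Hence
\[
F_q-1\le-\Big(1-E-\frac GL-\frac{2H}{\sqrt{L(1-L)}}\Big)Z\le-(1-0.034-0.686-0.25)\,Z=-0.03\,Z .
\]
This is negative unless $M=\delta=0$. In that case $N_1=1-N_{-1}>0$, and \eqref{eq:final} again gives $F_q<1$.
\end{proof}

\begin{remark}
The assumption on $K$ holds when the lattice is tuned so that $|K|=k_c$, and it persists when $l$ is slightly decreased. In the tuned case the proof works for every $q\in\R^2\setminus\{0\}$. The hue wave then has no Eckhaus, zigzag or cross-roll instability at any gain, and it is stable on every multiple of the periodicity cell.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Under Hypothesis~\ref{hyp} and condition \eqref{eq:C}, we have proved the persistence conjectured in \cite{FSV} for five families of planforms with the leading saturation mode. The threshold is arbitrary for four of them and zero for pinwheel lattices. The mechanism is that the connectivity, although it changes sign, becomes positive once it is folded onto one nodal cell. This also explains why the spatial structure is preserved along the branches.

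For zero threshold and a single primary wave number, the four planforms of \cite{FSV} are unstable near the first bifurcation, and the model selects hue waves and pinwheel lattices instead. Theorems~\ref{thm:unstable} and \ref{thm:stable} show that, in their ranges of parameters, the stripes and spots stay unstable and the primary hue wave stays stable at all larger gains. There is no conflict with the stable stripes computed in \cite{FSV}. Those computations use a single diameter of the color disc, on which the hue cannot rotate.

Several cases remain open. We have not continued globally the four superlattices, the higher saturation modes, or the planforms whose wave vectors violate \eqref{eq:C}. We have not determined the stability of pinwheel lattices far from the bifurcation. Nor have we studied stability for a nonzero threshold, which is the regime in which \cite{FSV} observes subcritical branches and snaking.

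\end{document}
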